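\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\equi}{\mathrm{equiv}}

\title{Universal approximation of permutation equivariant functions\\
by one explicit ReLU formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sannai, Takai and
Cordonnier that, for a finite permutation group $G$, continuous
$G$-equivariant maps are uniform limits of ReLU networks with
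$G$-equivariant layers. The approximator is an explicit convex combination of
sample values. The values enter its hidden layers only through comparisons, so
a $G$-stable sample makes every layer equivariant. The same formula gives the
second-order hidden layers required for the symmetric group. The proof rests on
compactness alone: it uses neither the classical universal approximation
theorem nor polynomials.
\end{abstract}

\section{Introduction}

Many learning tasks on sets, point clouds and graphs are unaffected by a
relabeling of the input. Models such as those of \citet{zaheer} build this
symmetry into each layer by sharing weights, and one has to ask whether any
expressive power is lost. \citet[Theorem~2.2]{stc} answered this for a finite
permutation group $G$. Their approximator of a continuous equivariant map
$F\colon\RR^n\to\RR^n$ consists of $n$ parallel branches. Each branch is a
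permutation followed by a network invariant under a point stabilizer, and $G$
acts on the hidden layers by an induced representation.

Their proof reduces the problem to invariant functions and then imports the
invariant theory. For general $G$ this is the theorem of \citet{maron}, which
goes through invariant polynomials. For $S_n$ it is the sum decomposition of
\citet{zaheer}. Both routes end with the classical universal approximation
theorem \citep{cybenko,leshno}. Separate computations then show that the action
on the hidden layers is well defined and that the layers respect it.

In this paper we write the approximator down. We place a bump at each point of
a finite sample and group the bumps by the value of the target at their
centers. One layer of ReLU nodes turns these groups into a partition of unity,
and the error bound follows in a few lines. A symmetry of the target does not
change its values, so it only permutes the nodes. The invariant branches and
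the induced action then appear by renaming nodes.

\subsection{Contributions}

$\bullet$ We prove the equivariant universal approximation theorem, with its
branch structure and its action on the hidden layers, for every $G\subset S_n$.
The whole proof is Section~\ref{sec:equivariant}, and it quotes no
approximation or representation theorem.

\smallskip\noindent
$\bullet$ A single estimate, Proposition~\ref{prop:formula}, serves both for
general groups and for the small hidden layers of $S_n$. The networks compute
the formula exactly, so no error has to be followed through the layers.

\smallskip\noindent
$\bullet$ We make one point of the original statement precise. It writes all
hidden layers as $\RR^{n^2}\otimes V$, although for general $G$ its branches
are tensor networks of higher order. We obtain the printed form in every layer
for $S_n$, and in all layers but one for general $G$.
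Section~\ref{sec:order} shows that this exception cannot be removed.

\subsection{Related works}

The shortest earlier proof of equivariant universality that we know is group
averaging, due to \citet{yarotsky} and put in layerwise form by
\citet{ravanbakhsh}. It remains in use; see \citet{masulovic}. One takes a
network from the classical theorem and averages it over $G$. This gives a single
hidden layer, where we use three or four, but it leaves the whole approximation
problem to the classical theorem. Its hidden layer also carries the regular
representation, so it does not give the layers $\RR^{n^2}\otimes V$ for $S_n$.
These have needed a second argument, such as the sum decomposition above or the
description of equivariant polynomials by \citet{segol}, again followed by the
classical theorem. Proposition~\ref{prop:formula} replaces both arguments and
the theorem they depend on. We make no claim about network size; for
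approximation rates see \citet{siegel}.

Several of our ingredients are known. Summing approximate indicators of level
sets is the device of \citet{brosowski} for the Stone--Weierstrass theorem, and
telescoping partitions of unity are standard
\citep[Theorem~2.13]{rudin}. For networks without symmetry, \citet{monico} and
\citet{sung} derive universality from separation lemmas for compact sets,
followed by an error reduction argument. That separating features followed by a
readout are universal is a theme of \citet{chen} and \citet{pacini}. Sums of
activations over a multiset are studied by \citet{amir}. The copy of $G$ inside
$\{1,\dots,n\}^n$ is used by \citet{ravanbakhsh}, and the obstruction in
Section~\ref{sec:order} is that of \citet{maron}. What we add is the exact
ReLU formula (\ref{eq:formula}) and the observation that the whole theorem can
be read off from it.

\section{Preliminaries and main results}\label{sec:preliminaries}

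Let $[n]=\{1,\dots,n\}$ and let $G$ be a subgroup of $S_n$. It acts on $\RR^n$
by $(\sigma\cdot x)_k=x_{\sigma^{-1}(k)}$. We write $\Stab_G(i)$ for the
subgroup fixing $i$. A map $F=(F_1,\dots,F_n)$ on a $G$-stable set is
\emph{$G$-equivariant} if $F(\sigma\cdot x)=\sigma\cdot F(x)$, that is, if
\begin{equation}\label{eq:equivariance}
 F_{\sigma(i)}(\sigma\cdot x)=F_i(x)\qquad(\sigma\in G,\ i\in[n]).
\end{equation}
A \emph{network} is a composition
$L_{D+1}\circ\ReLU\circ L_D\circ\dots\circ\ReLU\circ L_1$ of affine maps and
the coordinatewise map $\ReLU(t)=\max(0,t)$. The coordinates of its layers are
called \emph{nodes}.

\begin{defn}
A network is \emph{$G$-equivariant} if $G$ acts on the nodes of each layer and
these actions preserve all weights and biases. Every affine map in it, and
hence every map between consecutive layers, is then equivariant. If the output
is a single node, the network is called \emph{$G$-invariant}.
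\end{defn}

\begin{defn}
A \emph{tensor layer of order $d$} is a space $\RR^{n^d}\otimes V$ with
$V=\RR^C$ for a finite set $C$. Its nodes are the pairs $(k,c)$ with
$k\in[n]^d$ and $c\in C$, and $\sigma$ sends $(k,c)$ to $(\sigma k,c)$, where
$\sigma k=(\sigma(k_1),\dots,\sigma(k_d))$. A \emph{tensor network} is a
network whose hidden layers are tensor layers.
\end{defn}

Choose a representative in each $G$-orbit of $[n]$, taking $1$ in its own
orbit. Let $\bar\imath$ be the representative of $i$, and fix $\tau_i\in G$
with $\tau_i(i)=\bar\imath$. These are the coset representatives $\tau_{j,k}$
of \citet{stc}. For an element $X=(X_1,\dots,X_n)$ of $n$ copies of a tensor
layer, set
\begin{equation}\label{eq:star}
 (\sigma\ast X)_i=\widetilde\sigma_i\cdot X_{\sigma^{-1}(i)},\qquad
 \widetilde\sigma_i=\tau_i\,\sigma\,\tau_{\sigma^{-1}(i)}^{-1}
 \in\Stab_G(\bar\imath).
\end{equation}
For order $d=1$ this is their action on $\RR^{n^2}\otimes V$ (see their
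Definition~3.1). That it is an action will come out of the proof.

\begin{theo}[Equivariant universal approximation]\label{theo:main}
Let $G$ be a subgroup of $S_n$, let $K\subset\RR^n$ be compact and $G$-stable,
let $F\colon K\to\RR^n$ be continuous and $G$-equivariant, and let
$\epsilon>0$. Then there are $\Stab_G(\bar\imath)$-invariant tensor networks
$\NN^\inv_{\bar\imath}$, one for each orbit and all with the same hidden
spaces, such that the network
\[
 \NN^\equi=\bigl(\NN^\inv_{\bar1}\circ\tau_1,\ \dots,\
 \NN^\inv_{\bar n}\circ\tau_n\bigr)^\top
\]
is $G$-equivariant, with the action $\ast$ on its hidden layers, and
$\|F-\NN^\equi\|_\infty<\epsilon$ on $K$. Moreover:
\begin{enumerate}
\item[(a)] For any $G$, the $\NN^\inv_{\bar\imath}$ can be taken with three
hidden layers, of orders $1$, $n$ and $1$.
\item[(b)] For $G=S_n$, one can take
$\NN^\inv_1(x)=\NN_\rho\bigl(x_1,\sum_{k=2}^n\NN_\phi(x_k)\bigr)$ for ordinary
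networks $\NN_\rho$ and $\NN_\phi$, with four hidden layers in total, all of
order $1$. Every hidden layer of $\NN^\equi$ is then of the form
$\RR^{n^2}\otimes V$.
\end{enumerate}
\end{theo}

\section{Equivariant case}\label{sec:equivariant}

This section proves Theorem~\ref{theo:main}. We may assume that $K$ is not
empty. For a continuous map $f\colon K\to\RR^p$, consider the compact set
\[
 P(f)=\{(x,x')\in K\times K \mid \|f(x)-f(x')\|_\infty\ge\epsilon\}.
\]
We say that a continuous map $u\colon K\to\RR^s$ \emph{separates} $P(f)$ if
$u(x)\ne u(x')$ for all $(x,x')\in P(f)$. In that case $\|u(x)-u(x')\|_1$ has
a positive lower bound $2\delta$ on $P(f)$, so that
\begin{equation}\label{eq:delta}
 \|u(x)-u(x')\|_1<2\delta\quad\Longrightarrow\quad
 \|f(x)-f(x')\|_\infty<\epsilon .
\end{equation}
A \emph{sample} is a finite family $A$ of points of $K$, with repetitions
allowed, such that every $x\in K$ satisfies $\|u(x)-u(a)\|_1\le\delta$ for some
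$a\in A$. Samples exist because $K$ is compact. The following proposition is
the only estimate we need.

\begin{prop}\label{prop:formula}
Assume (\ref{eq:delta}). Let $A$ be a sample, and let $y_1<\dots<y_m$ be the
distinct numbers among the $f_i(a)$, for $i\in[p]$ and $a\in A$. Put
$h_{i,0}=1$, and define functions of $z\in\RR^s$ by
\begin{equation}\label{eq:formula}
\begin{gathered}
 q_a=\ReLU\Bigl(2-\frac{\|z-u(a)\|_1}{\delta}\Bigr),\qquad
 h_{i,j}=\ReLU\Bigl(1-\sum_{a\in A:\ f_i(a)\le y_j}q_a\Bigr),\\
 \rho_i=\sum_{j=1}^m y_j\,(h_{i,j-1}-h_{i,j}).
\end{gathered}
\end{equation}
Then $|f_i(x)-\rho_i(u(x))|<\epsilon$ for all $x\in K$ and $i\in[p]$.
\end{prop}

\begin{proof}
Let $z=u(x)$. All $q_a$ are nonnegative and one of them is at least $1$, so
\[
 1=h_{i,0}\ge h_{i,1}\ge\dots\ge h_{i,m}=0 .
\]
Thus $\rho_i$ is a convex combination of the $y_j$. If the coefficient of $y_j$
is not zero, then $q_a>0$ for some $a$ with $f_i(a)=y_j$, and (\ref{eq:delta})
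gives $|f_i(x)-y_j|<\epsilon$.
\end{proof}

The error is continuous, so its maximum on $K$ is also less than $\epsilon$.
Since $|t|=\ReLU(t)+\ReLU(-t)$, each $\rho_i$ is a network with three hidden
layers.

The rest of the proof has three steps. In step~1 for any $G$, and in step~2 for
$S_n$, we obtain an approximator of $F$ with the following property.
\begin{quote}
(S) The network consists of $n$ parallel branches with a common input. The
branches have the same tensor layers, and branch $i$ computes output $i$. Write
$(i,k,c)$ for the node $(k,c)$ of branch $i$. For every $\sigma\in G$, the map
$(i,k,c)\mapsto(\sigma(i),\sigma k,c)$, together with $\sigma$ on the input and
output nodes, preserves all weights and biases.
\end{quote}
Step~3 shows that such a network has the form in the theorem. We may use
layers of order $0$ freely: repeating each node $n$ times and dividing its
outgoing weights by $n$ raises the order to $1$, and keeps both (S) and the
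output.

\paragraph{Step 1: arbitrary groups.}
Take $f=F$ and $u(x)=x$, which separates $P(F)$. Let $A_0$ be a sample. Then
the family $A=(g\cdot a)_{g\in G,\,a\in A_0}$ is a sample too, and we use it in
Proposition~\ref{prop:formula}. Identify $g\in G$ with
$(g(1),\dots,g(n))\in[n]^n$, and note that
$\|x-g\cdot a\|_1=\sum_l|x_{g(l)}-a_l|$. Hence $\rho_i(x)$ is computed by the
branch whose three hidden layers are
\begin{align*}
 e^{\pm}_{i,k,a,l}&=\ReLU\bigl(\pm(x_k-a_l)\bigr)
   &&(k\in[n];\ a\in A_0,\ l\in[n]),\\
 q_{i,g,a}&=\ReLU\Bigl(2-\frac1\delta\sum_{l=1}^n
   \bigl(e^+_{i,g(l),a,l}+e^-_{i,g(l),a,l}\bigr)\Bigr)
   &&(g\in[n]^n;\ a\in A_0),\\
 h_{i,j}&=\ReLU\Bigl(1-
   \sum_{\substack{g\in G,\ a\in A_0\\ F_i(g\cdot a)\le y_j}}q_{i,g,a}\Bigr)
   &&(j\in[m]),
\end{align*}
and whose output is $\sum_j y_j(h_{i,j-1}-h_{i,j})$. The tensor indices are $k$
and $g$, so the orders are $1$, $n$ and $0$. Replace $i,k,g$ by
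$\sigma(i),\sigma(k),\sigma g$. The first two lines and the output are
visibly preserved. So is the third line, because $\sigma G=G$ and
$F_{\sigma(i)}(\sigma g\cdot a)=F_i(g\cdot a)$ by (\ref{eq:equivariance}). This
proves (S), with the layers required in (a).

\paragraph{Step 2: the symmetric group.}
Take $f=F_1$, which is symmetric in $x_2,\dots,x_n$ by
(\ref{eq:equivariance}). Put $w_t(x)=\sum_{k\ge2}\ReLU(x_k-t)$. As a function
of $t$ this is piecewise linear, and its slope jumps at $t$ by the number of
$k\ge2$ with $x_k=t$. Therefore $x_1$ and the numbers $w_t(x)$, $t\in\RR$,
determine $f(x)$. In particular, the open sets
\[
 \{(x,x')\mid (x_1,w_t(x))\ne(x'_1,w_t(x'))\}\qquad(t\in\RR)
\]
cover the compact set $P(f)$. Let $T\subset\RR$ index a finite subcover, and
set $\NN_\phi(\xi)=(\ReLU(\xi-t))_{t\in T}$. Then
$u(x)=\bigl(x_1,\sum_{k\ge2}\NN_\phi(x_k)\bigr)$ separates $P(f)$, and
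Proposition~\ref{prop:formula} gives a network $\NN_\rho$ with
$|f-\NN_\rho\circ u|<\epsilon$ on $K$. Since $F_i(x)=f(\tau_i\cdot x)$, the
function
\[
 \NN_\rho\bigl(u(\tau_i\cdot x)\bigr)
 =\NN_\rho\Bigl(x_i,\ \sum_{k\ne i}\NN_\phi(x_k)\Bigr)
\]
is within $\epsilon$ of $F_i$. Let branch $i$ compute it as follows. The first
hidden layer, of order $1$, has the nodes $\ReLU(\pm x_k)$ and $\ReLU(x_k-t)$
for $k\in[n]$ and $t\in T$. The argument of $\NN_\rho$ is linear in these
nodes, and the three hidden layers of $\NN_\rho$ follow, with order $0$. Each
weight depends on its indices in $[n]$ only through whether they are equal, and
the biases do not depend on them. This proves (S), with the layers required
in (b).

\paragraph{Step 3: renaming the nodes.}
Take a network satisfying (S). Applied to $\sigma\in\Stab_G(\bar\imath)$,
property (S) says that branch $\bar\imath$ is a
$\Stab_G(\bar\imath)$-invariant tensor network. Call it
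$\NN^\inv_{\bar\imath}$. Now give each hidden node $(i,k,c)$ the new name
$(i,\tau_ik,c)$. Applied to $\sigma=\tau_i$, property (S) says that the renamed
branch $i$ is, weight for weight, $\NN^\inv_{\bar\imath}\circ\tau_i$. In the
new names, the action in (S) reads
\[
 (i,k,c)\longmapsto
 \bigl(\sigma(i),\ \tau_{\sigma(i)}\,\sigma\,\tau_i^{-1}k,\ c\bigr)
 =\bigl(\sigma(i),\ \widetilde\sigma_{\sigma(i)}k,\ c\bigr).
\]
This is (\ref{eq:star}). So $\ast$ is an action, and it preserves all weights
and biases. The proof of Theorem~\ref{theo:main} is complete. \qed

\begin{rem}
In \citet{stc}, $\NN_\phi$ approximates
$\phi(\xi)=(1,\xi,\dots,\xi^{n-1})$. Step~2 allows this choice as well. By
Newton's identities, $\sum_{k\ge2}\phi(x_k)$ determines $x_2,\dots,x_n$ up to
order, so $\bigl(x_1,\sum_{k\ge2}\phi(x_k)\bigr)$ separates $P(f)$. Since
$P(f)$ is compact, every sufficiently close map separates it too. We may thus
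take for $\NN_\phi$ any fine enough piecewise linear interpolant of $\phi$ on
an interval containing all coordinates of points of $K$. This is a network with
one hidden layer, and the rest of step~2 is unchanged.
\end{rem}

\section{Order of the hidden layers}\label{sec:order}

This section is not needed for Theorem~\ref{theo:main}. It shows that part~(a)
must allow a layer of order greater than $1$. The argument is that of
\citet[Theorem~2]{maron}.

\begin{prop}
Let $G$ be the alternating group of degree $n\ge6$, let
$K=S_n\cdot(1,\dots,n)$, and let $\Delta(x)=\prod_{k<l}(x_k-x_l)$. The map
$F=(\Delta,\dots,\Delta)$ is $G$-equivariant. If $\NN$ is a $G$-equivariant
network all of whose hidden layers are of the form $\RR^{n^2}\otimes V$, with
the action (\ref{eq:star}) for $d=1$, then $\|F-\NN\|_\infty\ge1$ on $K$.
\end{prop}

\begin{proof}
We have $\Delta(\sigma\cdot x)=\mathrm{sgn}(\sigma)\Delta(x)$, so $F$ is
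$G$-equivariant. Undo the renaming of step~3, so that $\sigma\in G$ acts on the
hidden nodes by $(i,k,c)\mapsto(\sigma(i),\sigma(k),c)$. A weight or bias
involves at most four elements of $[n]$. On these, any odd permutation agrees
with an even one, obtained by first exchanging two other elements. Hence $\NN$
is $S_n$-equivariant, and its first output takes the same value at $x$ and at
$(2\ 3)\cdot x$. At these two points $F_1$ takes the values $\pm\Delta(x)$, and
$|\Delta|\ge1$ on $K$.
\end{proof}

The same holds if, as in \citet{stc}, only the maps $\ReLU\circ L$ between
layers are required to be equivariant. Indeed, an affine function is determined
by its positive part unless that part vanishes identically, and nodes of the
latter kind can be given zero weights and bias.

\section{Conclusion}

The equivariant universal approximation theorem follows from one convex
combination of sample values, which a ReLU network computes exactly. A
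$G$-stable sample gives the theorem for every finite permutation group. Pooled
features give the layers $\RR^{n^2}\otimes V$ for the symmetric group. In both
cases the induced action on the hidden layers is the ordinary action on
tensors, with the nodes renamed.

\begin{thebibliography}{99}

\bibitem[Amir et~al.(2023)]{amir}
T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym.
Neural injective functions for multisets, measures and graphs via a finite
witness theorem. In \emph{NeurIPS}, 2023. arXiv:2306.06529.

\bibitem[Brosowski and Deutsch(1981)]{brosowski}
B.~Brosowski and F.~Deutsch.
An elementary proof of the Stone--Weierstrass theorem.
\emph{Proc. Amer. Math. Soc.}, 81:89--92, 1981.

\bibitem[Chen et~al.(2019)]{chen}
Z.~Chen, S.~Villar, L.~Chen, and J.~Bruna.
On the equivalence between graph isomorphism testing and function approximation
with GNNs. In \emph{NeurIPS}, 2019.

\bibitem[Cybenko(1989)]{cybenko}
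G.~Cybenko.
Approximation by superpositions of a sigmoidal function.
\emph{Math. Control Signals Systems}, 2:303--314, 1989.

\bibitem[Leshno et~al.(1993)]{leshno}
M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can
approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem[Maron et~al.(2019)]{maron}
H.~Maron, E.~Fetaya, N.~Segol, and Y.~Lipman.
On the universality of invariant networks. In \emph{ICML}, 2019.
arXiv:1901.09342.

\bibitem[Ma\v{s}ulovi\'c(2026)]{masulovic}
D.~Ma\v{s}ulovi\'c.
Coalgebras for categorical deep learning: Representability and universal
approximation. arXiv:2603.03227, 2026.

\bibitem[Monico(2024)]{monico}
C.~Monico.
An elementary proof of a universal approximation theorem.
arXiv:2406.10002, 2024.

\bibitem[Pacini et~al.(2025)]{pacini}
M.~Pacini, M.~Petrache, B.~Lepri, S.~Trivedi, and R.~Walters.
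On universality of deep equivariant networks. arXiv:2510.15814, 2025.

\bibitem[Ravanbakhsh(2020)]{ravanbakhsh}
S.~Ravanbakhsh.
Universal equivariant multilayer perceptrons. In \emph{ICML}, 2020.
arXiv:2002.02912.

\bibitem[Rudin(1987)]{rudin}
W.~Rudin.
\emph{Real and Complex Analysis}. McGraw-Hill, third edition, 1987.

\bibitem[Sannai et~al.(2019)]{stc}
A.~Sannai, Y.~Takai, and M.~Cordonnier.
Universal approximations of permutation invariant/equivariant functions by deep
neural networks. arXiv:1903.01939, 2019.

\bibitem[Segol and Lipman(2020)]{segol}
N.~Segol and Y.~Lipman.
On universal equivariant set networks. In \emph{ICLR}, 2020. arXiv:1910.02421.

\bibitem[Siegel et~al.(2026)]{siegel}
J.~W. Siegel, S.~Hordan, H.~Lawrence, A.~Syed, and N.~Dym.
Quantitative approximation rates for group equivariant learning.
arXiv:2602.20370, 2026.

\bibitem[Sung(2026)]{sung}
C.~Sung.
Geometric separation and constructive universal approximation with two hidden
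layers. arXiv:2602.12482, 2026.

\bibitem[Yarotsky(2018)]{yarotsky}
D.~Yarotsky.
Universal approximations of invariant maps by neural networks.
arXiv:1804.10306, 2018.

\bibitem[Zaheer et~al.(2017)]{zaheer}
M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and
A.~Smola. Deep sets. In \emph{NeurIPS}, 2017.

\end{thebibliography}

\end{document}
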